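# How Far Below √2? Sliding-Window Coresets for Minimum Enclosing Balls with Gaussian, Laplacian and Related Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li and Tan maintain coresets for the minimum enclosing ball (MEB) of a sliding window, and they carry their best ratio, $\sqrt2+\varepsilon$, over to kernel feature spaces unchanged. We study how far it can be improved for a given kernel. We consider radial kernels that satisfy a concavity condition, including the Gaussian, Laplacian, powered exponential and rational quadratic kernels. Each has a smoothness index $\beta\in(0,1]$.

Given bounds on the smallest and largest distances, with ratio $\theta$, our deterministic algorithm maintains a coreset with ratio $\sqrt{2(3/2)^\beta-1}+\varepsilon$. It stores $2^{\mathrm{poly}(1/\varepsilon)}\log\theta$ vectors for every window size $N$ and dimension $m$. For the Laplacian kernel the constant is $\sqrt{\sqrt6-1}<1.204$.

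The constant is optimal for *monotone* coresets, which remain coresets when further window points are added: any smaller ratio needs $\min\{\Omega(N),e^{\Omega(m)}\}$ bits, even with randomization. For ordinary coresets, $\sqrt2$ is optimal within this class of kernels exactly when $\beta=1$. For $\beta<1$ a gap remains, and the best ordinary ratio for the Laplacian kernel lies between $1.167$ and $1.204$.

## 1 Introduction

A subset $S$ of a point set $P$ is a $\mu$-*coreset* for the minimum enclosing ball of $P$ if expanding $\mathsf{MEB}(S)$ by a factor $\mu$ covers $P$. In learning applications such as core vector machines [13], the ball is taken in the feature space of a kernel. When data arrive continuously and only recent points matter, the coreset has to be maintained over a sliding window.

Wang, Li and Tan [14] gave three algorithms for this task. AOMEB has ratio $\sqrt2+\varepsilon$ on append-only streams. SWMEB has the same ratio on windows of size $N$, with space proportional to $\sqrt N$. SWMEB+ has ratio $9.66+\varepsilon$, with space independent of $N$. All three extend to kernels with the same ratios.

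In high-dimensional Euclidean space, $\sqrt2$ cannot be beaten with small memory [1]. Feature spaces are usually infinite-dimensional, so one might expect the same barrier there. However, an adversary can only insert images of input points, and these form a thin subset of the feature space. We show that this restriction can lower the barrier. To our knowledge, no worst-case coreset ratio below $\sqrt2$ was known for any of the kernels considered here in high dimensions, even for append-only streams.

**Our Results.** Write the kernel as $k(\mathbf p,\mathbf q)=1-\psi(\|\mathbf p-\mathbf q\|^2)$, and assume that it is *admissible* with index $\beta$, as defined in Section 2. For a feature-space radius $r\in(0,1)$, put

$$\rho(r)=\sqrt{\frac{2\psi(3u)}{\psi(2u)}-1}\quad\text{where }\psi(2u)=r^2,\qquad\qquad \rho_k=\sqrt{2(3/2)^\beta-1}.$$

The function $\rho$ is nonincreasing and tends to $\rho_k$ as $r\to0$, so we set $\rho(0)=\rho_k$.

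- In Section 3.1, we prove the geometric inequality behind $\rho$. No input point is mapped close to the center of a kernelized MEB. A reflection argument turns this into a bound on how far from the center a discarded point can be.
- In Section 3.2, we present the FrameMEB algorithm. Given distance bounds with ratio $\theta$, it maintains a monotone coreset with ratio $\rho(r)+\varepsilon\le\rho_k+\varepsilon$ at radius $r$. It stores $2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}\log\theta$ vectors, and one run serves all kernel widths.
- In Section 4.1, we show that $\rho$ is optimal for monotone coresets. Improving it at even one radius requires $\Omega(\min\{N,e^{cm}\})$ bits for some $c>0$.
- In Section 4.2, we prove lower bounds for ordinary coresets. They match $\rho_k=\sqrt2$ when $\beta=1$, exceed $1$ for every $\beta$, and reach $1.167$ when $\beta=1/2$.

## 2 Preliminaries and Related Work

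**Radial Kernels.** Throughout, $k(\mathbf p,\mathbf q)=1-\psi(\|\mathbf p-\mathbf q\|^2)$ on $\mathbb R^m$, where

$$\psi(\tau)=\int(1-e^{-\lambda\tau})\,d\pi(\lambda)$$

for a probability measure $\pi$ on $(0,\infty)$. These are the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension [12]. The function $\psi$ is a continuous bijection from $[0,\infty)$ to $[0,1)$, with $\psi'>0$, $\psi''<0$ and $\psi'''>0$ on $(0,\infty)$. The feature map $\varphi$ satisfies $\|\varphi(\mathbf p)-\varphi(\mathbf q)\|^2=2\psi(\|\mathbf p-\mathbf q\|^2)$.

We call $k$ *admissible* if $T=-\psi'/\psi''$ is concave on $(0,\infty)$. Its *index* is $\beta=\lim_{\tau\to0}\tau\psi'(\tau)/\psi(\tau)$, which exists by Lemma 1. Neither notion depends on the kernel width $\gamma$, which replaces $\psi(\tau)$ by $\psi(\tau/\gamma)$.

| Kernel | $1-\psi(\tau)$ | $T(\tau)$ | $\beta$ |
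|---|---|---|---|
| Gaussian | $e^{-\tau}$ | $1$ | $1$ |
| Rational quadratic, $a>0$ | $(1+\tau)^{-a}$ | $(1+\tau)/(1+a)$ | $1$ |
| Matérn 3/2 | $(1+\sqrt\tau)e^{-\sqrt\tau}$ | $2\sqrt\tau$ | $1$ |
| Laplacian | $e^{-\sqrt\tau}$ | $2\tau/(1+\sqrt\tau)$ | $1/2$ |
| Powered exponential, $0<a<1$ | $e^{-\tau^a}$ | $(a\tau^{a-1}+(1-a)/\tau)^{-1}$ | $a$ |

All five are admissible. In the last two rows, $T$ is half the harmonic mean of two positive concave functions.

**Coresets for Kernelized MEB.** For a finite nonempty $S\subset\mathbb R^m$, let $\mathsf{MEB}(S)$ be the smallest ball containing $\varphi(S)$, with center $\mathbf c^*(S)$ and radius $r^*(S)$. We reserve $B(\mathbf c,R)$ for closed balls in the input space.

A set $S\subseteq P$ is an (ordinary) $\mu$-*coreset* of $P$ if $\varphi(P)\subset\mu\cdot\mathsf{MEB}(S)$. It is a *monotone* $\mu$-coreset if every $S'$ with $S\subseteq S'\subseteq P$ is a $\mu$-coreset. We also allow $\mu$ to be a function, in which case $S'$ must be a $\mu(r^*(S'))$-coreset.

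The outputs of AOMEB and SWMEB are monotone $(\sqrt2+\varepsilon)$-coresets. Their analysis uses only that each point lies in a slightly expanded MEB of some subset of the output, and supersets inherit this property.

We use the standard dual description of the ball. For a distribution $\alpha$ on $S$ and $X\sim\alpha$, let

$$\mathbf c_\alpha=\mathbb E\,\varphi(X),\qquad U_\alpha(\mathbf y)=\mathbb E\,\psi(\|\mathbf y-X\|^2),\qquad V_\alpha=\mathbb E\,U_\alpha(X).$$

Then $V_\alpha$ is the variance of $\varphi(X)$, and expanding squares gives

$$\|\varphi(\mathbf y)-\mathbf c_\alpha\|^2=2U_\alpha(\mathbf y)-V_\alpha,\tag{1}$$

$$V_\alpha+\|\mathbf c_\alpha-\mathbf c^*(S)\|^2\le r^*(S)^2.\tag{2}$$

The center is a convex combination of boundary points. Hence there is an *optimal* distribution, with $\mathbf c_\alpha=\mathbf c^*(S)$ and $V_\alpha=r^*(S)^2$. It satisfies $U_\alpha\le V_\alpha$ on $S$, with equality on its support. Conversely, (1) and (2) show that any $\alpha$ with $U_\alpha\le V_\alpha$ on $S$ is optimal.

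By (2), any $S\subseteq P$ with $r^*(P)\le(1+\varepsilon^2)r^*(S)$ is a monotone $(1+O(\varepsilon))$-coreset. Such sets of size $O(\varepsilon^{-2})$ exist [2], so monotonicity by itself imposes no barrier on the ratio.

**Sliding Window Model.** At time $t$, the window $W_t$ consists of the last $N$ points, or of all points if $t<N$. Our algorithm reads coordinates and works in the real-RAM model. It knows numbers $d_{\min},d_{\max}$ that bound all nonzero distances in the stream, and we put $\theta=d_{\max}/d_{\min}\ge2$. Our lower bounds count bits and allow arbitrary memory states. They apply to randomized one-pass algorithms that list the points of a valid coreset at the end of the stream with probability at least $2/3$.

**Related Work.** Agarwal and Sharathkumar [1] gave a $(\sqrt2+\varepsilon)$-coreset for append-only Euclidean streams and showed that $\sqrt2$ is a barrier. Halldórsson et al. [7] reduced the space. Rai et al. [11] applied streaming MEB to support vector machines.

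For the weaker task of reporting an approximate ball over a sliding window, Kim [9] obtained ratio $3+\varepsilon$ and Blank et al. [4] obtained $1+\sqrt3+\varepsilon$. Giliberti et al. [6] proved that the Euclidean threshold for this task is $2/\sqrt e\approx1.213$. Their sliding-window space, like ours, is exponential in a power of $1/\varepsilon$. None of these ratios exploits a kernel. For the Laplacian kernel and small $\varepsilon$, expanding the MEB of our coreset gives an enclosing ball with ratio below $2/\sqrt e$.

We build on three earlier ideas. The lower bounds use the scheme of [1], which hides one point among many nearly orthogonal ones. The data structure keeps an old and a new generation of points at each scale, as in Cohen-Addad et al. [5], and uses a hierarchy of shrinking balls, as in [6]. Lemma 2 is a classical fact about quasi-arithmetic means [8, 3], which we reprove for completeness.

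## 3 Our Algorithm

In this section $k$ is admissible. Constants in $O(\cdot)$ may depend on the kernel, but not on its width.

### 3.1 The Geometry of Kernelized MEB

We begin with two properties of $\psi$.

**Lemma 1.** *The function $b(\tau)=\tau\psi'(\tau)/\psi(\tau)$ is nonincreasing, with values in $(0,1]$. For $a\ge1$, the ratio $\psi(a\tau)/\psi(\tau)$ is nonincreasing in $\tau$ and tends to $a^\beta$ as $\tau\to0$. Moreover, for some $c>0$, we have $\psi(\tau)=O(\tau^c)$ as $\tau\to0$ and $1-\psi(\tau)=O(\tau^{-c})$ as $\tau\to\infty$, for each fixed width.*

*Proof.* Since $T$ is positive and concave, $\kappa(\tau)=\tau/T(\tau)$ is nondecreasing. Hence

$$\frac1{b(\tau)}=\int_0^1\frac{\psi'(x\tau)}{\psi'(\tau)}\,dx=\int_0^1\exp\Big(\int_x^1\kappa(y\tau)\frac{dy}y\Big)dx$$

is nondecreasing and at least $1$. The second claim follows from $\psi(a\tau)/\psi(\tau)=\exp\int_1^ab(y\tau)\,dy/y$. The same identity gives $\psi(\tau)\le\tau^{b(1)}$ for $\tau\le1$.

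Finally, $\kappa(\tau_1)>1$ for some $\tau_1$. Otherwise $\psi'(\tau)\ge\psi'(1)/\tau$ for $\tau\ge1$, and $\psi$ would be unbounded. Thus $\psi'(\tau)=O(\tau^{-\kappa(\tau_1)})$ at infinity, and integration finishes the proof. ∎

Taking $a=3/2$ proves the properties of $\rho$ stated in the introduction.

**Lemma 2.** *For positive weights $\alpha_1,\dots,\alpha_n$ with sum $1$, the mean $M(\boldsymbol\tau)=\psi^{-1}\big(\sum_i\alpha_i\psi(\tau_i)\big)$ is concave on $[0,\infty)^n$.*

*Proof.* Define $G$ by $G(\psi(\tau))=\psi'(\tau)^2/|\psi''(\tau)|=\psi'(\tau)T(\tau)$. Then $G'(\psi(\tau))=T'(\tau)-1$, so $G$ is concave.

Differentiate $M$ along a direction $\mathbf v$ in the open orthant, and put $Z=\sum_i\alpha_i|\psi''(\tau_i)|v_i^2$. We get

$$\psi'(M)M'=\sum_i\alpha_i\psi'(\tau_i)v_i,\qquad \psi'(M)M''=|\psi''(M)|(M')^2-Z.$$

The Cauchy–Schwarz and Jensen inequalities give

$$(\psi'(M)M')^2\le Z\sum_i\alpha_iG(\psi(\tau_i))\le Z\,G(\psi(M)).$$

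Thus $|\psi''(M)|(M')^2\le Z$, and $M''\le0$. Continuity extends concavity to the boundary. ∎

For the rest of this subsection, fix a finite set $S$ of radius $r>0$ and an optimal distribution $\alpha$ with support $\mathbf x_1,\dots,\mathbf x_n$. Write $U=U_\alpha$ and $r^2=\psi(2u)$, and put

$$h(\mathbf y)=\psi^{-1}(U(\mathbf y))=M\big(\|\mathbf y-\mathbf x_1\|^2,\dots,\|\mathbf y-\mathbf x_n\|^2\big).$$

We have $h=2u$ on the support. By (1), $\varphi(\mathbf y)\in\rho(r)\cdot\mathsf{MEB}(S)$ exactly when $h(\mathbf y)\le3u$. The next lemma limits how close to the center any input point can be mapped.

**Lemma 3.** *For every $\mathbf z\in\mathbb R^m$, we have $h(\mathbf z)\ge u$.*

*Proof.* We may assume that $\mathbf z$ is not in the support, so all $\tau_i=\|\mathbf z-\mathbf x_i\|^2$ are positive. The gradient $\mathbf w=\nabla M(\boldsymbol\tau)$ has positive entries. Put $H=M(\boldsymbol\tau)-\langle\mathbf w,\boldsymbol\tau\rangle$. By Lemma 2, $M(\boldsymbol\sigma)\le\langle\mathbf w,\boldsymbol\sigma\rangle+H$ for all $\boldsymbol\sigma\ge0$.

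Taking $\boldsymbol\sigma=0$ shows that $H\ge0$. Taking $\sigma_i=\|\mathbf x_j-\mathbf x_i\|^2$ gives, for every $j$,

$$2u\le\sum_iw_i\|\mathbf x_j-\mathbf x_i\|^2+H.$$

Average these inequalities with weights proportional to $w_j$, and let $\bar{\mathbf x}$ be the corresponding mean of the $\mathbf x_j$. The mean minimizes the weighted sum of squared distances, so

$$2u\le2\sum_iw_i\|\mathbf x_i-\bar{\mathbf x}\|^2+H\le2\langle\mathbf w,\boldsymbol\tau\rangle+2H=2h(\mathbf z).\qquad∎$$

**Lemma 4 (Reflection).** *Let $\mathbf p\in B(\mathbf c,R)$, and define $v$ by $\psi(v)=\sum_i\alpha_i\psi(\|\mathbf x_i-\mathbf c\|^2+R^2)$. Then $h(\mathbf p)\le2v-u$.*

*Proof.* Let $\mathbf z=2\mathbf c-\mathbf p$. By the parallelogram law,

$$\tfrac12\big(\|\mathbf x_i-\mathbf p\|^2+\|\mathbf x_i-\mathbf z\|^2\big)\le\|\mathbf x_i-\mathbf c\|^2+R^2.$$

Since $M$ is concave and increasing, $h(\mathbf p)+h(\mathbf z)\le2v$. Now apply Lemma 3 to $\mathbf z$. ∎

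We may therefore forget all points of $B(\mathbf c,R)$ once the stored points force $v$ to be at most about $2u$. The following configuration does this.

Let $\eta\le1/10$ be the reciprocal of an integer, and let $K=\eta^{-2}$. A *frame* of $B(\mathbf c,R)$ consists of $K$ points $\mathbf q_j=\mathbf c+R\mathbf v_j$ such that

$$1-\eta^2\le\|\mathbf v_j\|^2\le1,\qquad|\langle\mathbf v_i,\mathbf v_j\rangle|\le\eta\ \ (i\ne j),\qquad\Big\|\frac1K\sum_j\mathbf v_j\Big\|\le2\eta.$$

**Lemma 5.** *If $S$ contains a frame of $B(\mathbf c,R)$, then $\varphi(\mathbf p)\in(\rho(r)+20\eta)\cdot\mathsf{MEB}(S)$ for all $\mathbf p\in B(\mathbf c,R)$.*

*Proof.* For $\tau>0$, $y\ge0$ and $b=b(\tau)$, we have

$$\psi(\tau y)/\psi(\tau)\ge1+b(y-1)-(1-b)(y-1)^2.\tag{3}$$

Indeed, the right side is the Hermite interpolant of the left side at the nodes $0,1,1$. Since $\psi'''>0$, the remainder is a nonnegative multiple of $y(y-1)^2$.

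Fix $\mathbf x\in\mathbb R^m$. Put $\tau=\|\mathbf x-\mathbf c\|^2+R^2$ and $y_j=\|\mathbf x-\mathbf q_j\|^2/\tau$. Then $y_j-1=-\delta_j-\langle\mathbf a,\mathbf v_j\rangle$, where $0\le\delta_j\le\eta^2$ and $\mathbf a=2R(\mathbf x-\mathbf c)/\tau$ has norm at most $1$. The Gram matrix of the $\mathbf v_j$ has largest eigenvalue at most $1+K\eta$. Hence

$$\Big|\frac1K\sum_j(y_j-1)\Big|\le\eta^2+2\eta,\qquad\frac1K\sum_j(y_j-1)^2\le2\eta^4+2(\eta^2+\eta).$$

These two bounds sum to at most $5\eta$, so (3) gives

$$\frac1K\sum_j\psi(\|\mathbf x-\mathbf q_j\|^2)\ge(1-5\eta)\,\psi(\|\mathbf x-\mathbf c\|^2+R^2).$$

Average over $\mathbf x\sim\alpha$ and use $U(\mathbf q_j)\le r^2$. With $v$ as in Lemma 4, this yields $\psi(v)\le r^2/(1-5\eta)\le(1+10\eta)r^2$.

If $v\le2u$, Lemma 4 gives $U(\mathbf p)\le\psi(3u)$. Otherwise, Lemma 4 and the concavity of $\psi$ give

$$U(\mathbf p)\le\psi\big(3u+2(v-2u)\big)\le\psi(3u)+2\big(\psi(v)-\psi(2u)\big)\le\psi(3u)+20\eta r^2.$$

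In both cases, (1) bounds the squared distance from $\varphi(\mathbf p)$ to the center by $(\rho(r)^2+40\eta)r^2$. Since $\rho(r)\ge1$, this is at most $(\rho(r)+20\eta)^2r^2$. ∎

### 3.2 The FrameMEB Algorithm

Over a sliding window, a frame can stand in for a point only if the frame expires later. FrameMEB therefore keeps building new frames. A point that cannot extend the current frame lies in one of a few smaller balls, where it is handled recursively.

Set $\eta=1/\lceil20/\varepsilon\rceil$ and $K=\eta^{-2}$. Define $\tau_0$ and $\delta\in(0,1)$ by

$$\psi(\tau_0)=1-\eta,\qquad\psi(\delta^2\tau_0)=\eta^2\psi(\tau_0).$$

The number $\delta$ does not depend on the kernel width, and it is all that the algorithm needs to know about the kernel. Lemma 1 gives $\log(1/\delta)=O(\log(1/\eta))$ and

$$\psi(\delta^2\tau)\le\eta^2\psi(\tau)\quad\text{for all }\tau\le\tau_0.\tag{4}$$

For each scale $\Delta=2^id_{\min}$ with $0\le i\le\lceil\log_2\theta\rceil$, FrameMEB keeps a tree. Every node other than the root has an input-space ball. A node whose radius is at most $\delta\Delta/4$ is a leaf, and it stores only the last point that it received.

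Every other node divides the points that it receives into consecutive *phases*. It retains the open phase and the most recently closed one. Each phase owns a list of stored points, called *leaders*, and a list of children. A new phase has no leaders. At the root it also has no children, and at a node with ball $B(\mathbf c,R)$ it starts with the single child $B(\mathbf c,R\sqrt{1-\eta^2})$.

**Algorithm 1: Insert(node, $\mathbf p$)**

1. If the node is a leaf, replace its stored point by $\mathbf p$ and return.
2. If a child of the open phase has a ball containing $\mathbf p$, call Insert on the first such child and return.
3. Store $\mathbf p$ as a leader of the open phase.
4. If the node is the root, add the child $B(\mathbf p,\Delta)$ to the open phase.
5. If the node has a ball $B(\mathbf c,R)$, let $\mathbf s$ be the sum of $\mathbf q-\mathbf c$ over the leaders $\mathbf q$ of the open phase. For each nonzero $\mathbf d\in\{\mathbf p-\mathbf c,\ \mathbf c-\mathbf p,\ \mathbf s\}$, add to this phase the child $B\big(\mathbf c+\eta R\,\mathbf d/\|\mathbf d\|,\ R\sqrt{1-\eta^2}\big)$.
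6. If the open phase has $K$ leaders, delete the previously closed phase and its subtrees, close the open phase, and start a new one.

Each arriving point is inserted, with its timestamp, at every root. The coreset $S_t$ consists of all stored leaders and leaf points that have not expired.

**Theoretical Analysis.** We first show that closed phases produce frames, and then that deleting older phases is safe.

**Lemma 6.** *The leaders of a closed phase at the root are pairwise more than $\Delta$ apart. At any other node, they form a frame of the node's ball.*

*Proof.* The first claim follows from Lines 2 and 4. For the second, write the leaders in order as $\mathbf c+R\mathbf v_j$. They lie in the node's ball and outside its concentric child, so $1-\eta^2<\|\mathbf v_j\|^2\le1$.

If $\mathbf e$ is a unit vector, $\|\mathbf v\|\le1$ and $\langle\mathbf v,\mathbf e\rangle\ge\eta$, then $\|\mathbf v-\eta\mathbf e\|^2\le1-\eta^2$. Each leader avoids all children created earlier in its phase. Hence $|\langle\mathbf v_i,\mathbf v_j\rangle|\le\eta$ for $i<j$, and $\langle\mathbf v_{j+1},\mathbf s_j\rangle\le\eta\|\mathbf s_j\|$ for $\mathbf s_j=\mathbf v_1+\dots+\mathbf v_j$.

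It follows that $\|\mathbf s_{j+1}\|^2\le(\|\mathbf s_j\|+\eta)^2+1$. By induction, $\|\mathbf s_j\|\le\eta j+\sqrt j$, and so $\|\mathbf s_K\|/K\le2\eta$. ∎

A tree *holds* a point if that point arrived during a retained phase of its root.

**Lemma 7.** *If the tree of scale $\Delta$ holds $\mathbf p$, then it stores either a frame of a ball containing $\mathbf p$ or a point within distance $\delta\Delta/2$ of $\mathbf p$. In both cases these stored points are no older than $\mathbf p$.*

*Proof.* We first prove the conclusion for every existing non-root node and every point $\mathbf p$ ever passed to it, by induction from the leaves. At a leaf, the stored point qualifies.

At an inner node, suppose that $\mathbf p$ arrived before the retained phases. Then the leaders of the retained closed phase are newer than $\mathbf p$, and they form the required frame by Lemma 6. Otherwise $\mathbf p$ is itself a stored leader, or it was passed to a child that still exists and the induction hypothesis applies.

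These last two alternatives also cover every point held by the root. ∎

**Theorem 1.** *Let $k$ be admissible, let $0<\varepsilon<1/2$, and let $d_{\min},d_{\max}$ be given. At every time $t$ and for every kernel width, $S_t$ is a monotone $(\rho(\cdot)+\varepsilon)$-coreset of $W_t$. In particular, it is a $(\rho_k+\varepsilon)$-coreset. FrameMEB stores $2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}\log\theta$ vectors. An insertion takes $O(m\varepsilon^{-4}\log(1/\varepsilon)\log\theta)$ amortized time, not counting the time to list $S_t$.*

*Proof.* Fix $\mathbf p\in W_t$ and a finite set $S'\supseteq S_t$ of radius $r$. At the largest scale, the first child of the root contains the whole stream. The first root phase therefore never closes, and this tree holds $\mathbf p$.

Let $\Delta$ be the smallest scale whose tree holds $\mathbf p$. The points supplied by Lemma 7 have not expired, so they belong to $S'$. If they form a frame, Lemma 5 gives ratio $\rho(r)+20\eta\le\rho(r)+\varepsilon$.

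Otherwise some $\mathbf q\in S'$ satisfies $\|\mathbf p-\mathbf q\|\le\delta\Delta/2$. If $\Delta=d_{\min}$, then $\mathbf q=\mathbf p$ and we are done. If not, the tree of scale $\Delta/2$ does not hold $\mathbf p$. The $K$ leaders of its retained closed root phase are then newer than $\mathbf p$, so they belong to $S'$. They are pairwise more than $\Delta/2$ apart. Put $\tau=\Delta^2/4$. Applying (2) to the uniform distribution on these leaders gives $r^2\ge(1-\eta^2)\psi(\tau)$. There are two cases.

- **Case 1 ($\tau\le\tau_0$).** By (4), $\|\varphi(\mathbf p)-\varphi(\mathbf q)\|^2\le2\psi(\delta^2\tau)\le4\eta^2r^2$. Hence $\varphi(\mathbf p)\in(1+2\eta)\cdot\mathsf{MEB}(S')$.
- **Case 2 ($\tau>\tau_0$).** Here $r^2\ge(1-\eta^2)(1-\eta)\ge1-2\eta$. Since $\psi<1$, equation (1) bounds the squared distance from $\varphi(\mathbf p)$ to the center by $2-r^2\le(1+5\eta)r^2$.

Both ratios are at most $\rho(r)+\varepsilon$.

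Radii shrink by a factor $\sqrt{1-\eta^2}$ per level, so each tree has depth $L=O(\eta^{-2}\log(1/\eta))$. A node has at most $2K$ leaders and $6K+2$ children, which gives the space bound. An insertion follows one path per tree and takes $O(mKL)$ time there. The deletion of a node is charged to its creation. ∎

### 3.3 Discussion

If a small output is wanted, one can run the batch algorithm of [2] on $\varphi(S_t)$ with accuracy $\varepsilon^2$. By (2), the center moves by $O(\varepsilon)r^*(S_t)$. The result is an ordinary $(\rho_k+O(\varepsilon))$-coreset of $W_t$ with $O(\varepsilon^{-2})$ points.

Theorem 1 also improves the guarantee for the Gaussian kernel, which is used in the experiments of [14]. Here

$$\rho(r)^2=1+\frac{2(1-r^2)}{1+\sqrt{1-r^2}}.$$

The ratio approaches $\sqrt2$ only for small balls. For instance, $\rho(r)<1.21$ whenever $r^2\ge1-1/e$. A sharper analysis of AOMEB cannot give this guarantee, as the next example shows.

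**Example 1.** Take the Gaussian kernel, choose $a$ with $x=e^{-a^2}=0.55$, and let $\mathbf e,\mathbf f_1,\dots,\mathbf f_{2J}$ be orthonormal. Stream $-a\mathbf e$, $a\mathbf e$ and $\mathbf 0$, followed by

$$Q=\{(-1)^l2a\mathbf e+a\mathbf f_l:1\le l\le2J\}.$$

AOMEB discards every point that lies in its current ball. It therefore discards $\mathbf 0$, because $x>(1+x^4)/2$.

For the uniform distribution $\alpha$ on $Q$,

$$1-V_\alpha=\frac{1+(J-1)x^2+Jx^{18}}{2J},\qquad1-U_\alpha(\pm a\mathbf e)=\frac{x^2+x^{10}}2,\qquad1-U_\alpha(\mathbf 0)=x^5.$$

For large $J$, this distribution is optimal for $S'=Q\cup\{\pm a\mathbf e\}$, which contains the output of AOMEB. However, $1-\psi(3u)=(1-V_\alpha)^{3/2}>x^3/\sqrt8>x^5$. Thus $\varphi(\mathbf 0)$ lies outside $\rho(r^*(S'))\cdot\mathsf{MEB}(S')$, by a margin independent of the accuracy parameter of AOMEB.

## 4 Lower Bounds

Both bounds are reductions from Index. Alice has $\mathbf b\in\{0,1\}^n$ and sends one message to Bob, who has $i\in\{1,\dots,n\}$ and must output $b_i$. Success probability $2/3$ requires $\Omega(n)$ bits, even with shared randomness [10].

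**The Reduction.** Fix constants $J\in\mathbb N$ and $\xi\in(0,1/2)$. By Hoeffding's inequality for random sign vectors, $\mathbb R^{m-J}$ contains $2n$ unit vectors $\mathbf e_j$ with $|\langle\mathbf e_j,\mathbf e_{j'}\rangle|\le\xi$ for $j\ne j'$, provided that $2n\le e^{\xi^2(m-J)/4}$. Take the largest such $n$ with $n+J\le N$.

Each construction specifies points $\mathbf p_1,\dots,\mathbf p_{2n}$ and, for each $i\le n$, a set $Q_i$ of $J$ further points. For each $j\le n$, Alice inserts $\mathbf p_j$ if $b_j=1$ and $\mathbf p_{n+j}$ otherwise. She sends the memory state to Bob. He inserts $Q_i$ and answers $1$ exactly when the output contains $\mathbf p_i$.

If $b_i=0$, no valid output contains $\mathbf p_i$. To prove a bound of $\Omega(n)$ bits, it therefore suffices to show that every valid output contains $\mathbf p_i$ when $b_i=1$.

No point expires, so the bounds also hold for append-only streams. In both constructions, $\theta$ is a constant and the input comes from a fixed set of $O(n)$ points. The state of FrameMEB is determined by its stored input points, their timestamps and their positions in the trees. For fixed $\varepsilon$, it thus occupies only $O(\log N)$ bits on these streams.

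### 4.1 Monotone Coresets

The hard instance makes Lemmas 3 and 4 nearly tight by placing a large simplex at the reflection of the hidden point.

**Theorem 2.** *Suppose that $\mu(r)<\rho(r)$ for some $r\in(0,1)$. There is $c>0$ such that, for all large $m$ and $N$, maintaining a monotone $\mu(\cdot)$-coreset requires $\Omega(\min\{N,e^{cm}\})$ bits. For admissible $k$, this applies to every constant $\mu<\rho_k$.*

*Proof.* Let $\psi(2u)=r^2$. For large $J$, define $s,a>0$ by

$$(1-1/J)\,\psi(2s^2)=r^2,\qquad s^2+2a^2(1+\xi)=2u.$$

As $J\to\infty$ and $\xi\to0$, we have $s^2\to u$ and $s^2+4a^2\to3u$. We can therefore fix $J$ and $\xi$ such that

$$2\psi(s^2+4a^2)-r^2>\mu(r)^2r^2.\tag{5}$$

Let $\mathbf f_1,\dots,\mathbf f_J$ be the remaining coordinate vectors, and set

$$\mathbf p_j=a\mathbf e_j,\qquad Q_i=\{-a\mathbf e_i+s\mathbf f_l:1\le l\le J\}.$$

The uniform distribution $\alpha$ on $Q_i$ has $U_\alpha=V_\alpha=r^2$ on $Q_i$. For $j\ne i$,

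$$U_\alpha(\mathbf p_j)=\psi\big(s^2+2a^2(1+\langle\mathbf e_i,\mathbf e_j\rangle)\big)\le r^2.$$

Suppose that $b_i=1$ and the output $S$ omits $\mathbf p_i$. Then $\alpha$ is optimal for $S'=S\cup Q_i$, so $r^*(S')=r$. Since $U_\alpha(\mathbf p_i)=\psi(s^2+4a^2)$, equations (1) and (5) place $\varphi(\mathbf p_i)$ outside $\mu(r)\cdot\mathsf{MEB}(S')$. Hence $S$ is not a monotone $\mu(\cdot)$-coreset. ∎

### 4.2 Ordinary Coresets

An ordinary coreset may omit some of Bob's points in order to pull its center toward the hidden point. The next construction makes every such omission costly too.

**Theorem 3.** *Let $k$ be admissible with index $\beta$, and suppose that*

$$1\le\mu<\sqrt{1+2\big(1-(1-2^{-1/2})^\beta\big)\big((1+2^{-1/2})^\beta-1\big)}.$$

*There is $c>0$ such that, for all large $m$ and $N$, maintaining an ordinary $\mu$-coreset requires $\Omega(\min\{N,e^{cm}\})$ bits. For $\beta=1$ this covers every $\mu<\sqrt2$. For $\beta=1/2$ the conclusion holds for every $\mu\le1.167$.*

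*Proof.* We analyze an ideal configuration and then transfer the result to $k$. Singletons have radius zero and are not valid outputs, so we consider only subsets with at least two points.

**Step 1: the ideal configuration.** Suppose that the $\mathbf e_j$ are exactly orthonormal, and replace $\psi(\tau)$ by $\tau^\beta$. A Hilbert space embedding with squared distances $2\|\mathbf p-\mathbf q\|^{2\beta}$ exists [12], so the dual description of Section 2 still applies.

Let $\mathbf p_j=\mathbf e_j$. Let $Q_i$ be a regular simplex with $J$ vertices, center $-a\mathbf e_i$ and circumradius $s$, whose edges lie in the $J$ remaining coordinates. For $J=1$, take $s=0$. The quantity $\|\cdot\|^{2\beta}$ takes the following values:

- $A=2^\beta$ between two points $\mathbf p_j$;
- $C=(2s^2J/(J-1))^\beta$ within $Q_i$, where we put $C=0$ if $J=1$;
- $D=(1+a^2+s^2)^\beta$ between $Q_i$ and $\mathbf p_j$ for $j\ne i$;
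- $D'=((1+a)^2+s^2)^\beta$ between $Q_i$ and $\mathbf p_i$.

Assume that $A,C<D<D'$. Define

$$\chi=\min\Big\{\frac{(D-A)(D'-D)}{D^2-AC(1-1/J)},\ \ \frac DA-1,\ \ \frac{(D-A)C}{(J-1)D^2-(J-2)AC},\ \ \frac{D'}C-1\Big\},$$

where the last two terms are omitted if $J=1$.

Let $S$ omit $\mathbf p_i$ and consist of $g$ other points $\mathbf p_j$ and $l$ points of $Q_i$. Let $r$ be its radius, and let $U$ come from its optimal distribution. We claim that $U\ge(1+\chi)r^2$ at some point of $Q_i\cup\{\mathbf p_i\}$.

If $l=0$, then $r^2\le A$ and $U=D$ on $Q_i$. If $g=0$, then $J\ge2$, $r^2\le C$ and $U(\mathbf p_i)=D'$. The claim holds in both cases.

Now let $g,l\ge1$, and put $A_g=A(1-1/g)$ and $C_l=C(1-1/l)$. Spread the mass

$$\omega=\frac{D-A_g}{2D-A_g-C_l}\in(0,1)$$

uniformly on $S\cap Q_i$, and the remaining mass uniformly on the rest of $S$. The resulting function $U$ is constant on $S$, with value $(D^2-A_gC_l)/(2D-A_g-C_l)$. The distribution is therefore optimal, and this value is $r^2$. Since $(D-x)/(D^2-xC_l)$ decreases for $x\in[0,D]$,

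$$\frac\omega{r^2}=\frac{D-A_g}{D^2-A_gC_l}\ge\frac{D-A}{D^2-AC_l}.$$

If $l=J$, then $U(\mathbf p_i)-r^2\ge\omega(D'-D)$, which gives the first term of $\chi$. If $l<J$, an omitted point of $Q_i$ has $U-r^2=\omega C/l$. The quantity $l(D^2-AC_l)=l(D^2-AC)+AC$ is largest at $l=J-1$, which gives the third term. This proves the claim.

By (1), covering $Q_i\cup\{\mathbf p_i\}$ requires expanding $\mathsf{MEB}(S)$ by a factor of at least $\sqrt{1+2\chi}$.

**Step 2: the parameters.** For general $\beta$, take $J=1$ and $a=1+\sqrt2$. Then $A/D=(1-2^{-1/2})^\beta$ and $D'/D=(1+2^{-1/2})^\beta<2$. The minimum is $\chi=(1-A/D)(D'/D-1)$, which gives the displayed bound.

For $\beta=1/2$, take $J=4$, $a=2$ and $s^2=2$. Then $A=\sqrt2$, $C=4/\sqrt3$, $D=\sqrt7$ and $D'=\sqrt{11}$. The four terms of $\chi$ exceed $0.1815$, $0.87$, $0.196$ and $0.43$, respectively. Hence $\sqrt{1+2\chi}>\sqrt{1.363}>1.167$.

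**Step 3: transfer to $k$.** Use the nearly orthogonal vectors $\mathbf e_j$, multiply all input points by $\sigma>0$, and divide all squared feature distances by $\psi(\sigma^2)$. This last normalization does not affect expansion factors.

By Lemma 1 and monotonicity, $\psi(\sigma^2\tau)/\psi(\sigma^2)\to\tau^\beta$ as $\sigma\to0$, uniformly on compact subsets of $(0,\infty)$. Given $\zeta>0$, we can therefore choose $\sigma$ and $\xi$, independently of $n$, so that the normalized value of $\psi$ on every pair is within $\zeta$ of its ideal value. For every distribution $\alpha$, the actual and ideal values of $U_\alpha$ and $V_\alpha$ then differ by at most $\zeta$.

Fix $S$ omitting $\mathbf p_i$, and let $\alpha$ be its actual optimal distribution. The squared radius is the maximum of the variance over all distributions on $S$, so the actual and ideal squared radii differ by at most $\zeta$. The ideal variance of $\alpha$ is thus within $2\zeta$ of the ideal squared radius. By (2), its ideal mean is within $\sqrt{2\zeta}$ of the ideal center. By (1), the squared distance from any point of the construction to the mean of $\alpha$ differs by at most $3\zeta$ between the two settings.

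All nonzero ideal distances lie between two positive constants, and so does the ideal radius of $S$. The expansion factor from Step 1 therefore changes by $O(\sqrt\zeta)$, uniformly in $S$ and $n$. For small $\zeta$ it still exceeds $\mu$, so every $\mu$-coreset contains $\mathbf p_i$ when $b_i=1$. ∎

## 5 Conclusion

For admissible radial kernels, the ratio $\sqrt2$ of Wang, Li and Tan is optimal in the worst case exactly when the index is $\beta=1$. For every admissible kernel, ratio $\sqrt{2(3/2)^\beta-1}+\varepsilon$ is achievable with space independent of the window size, given bounds on the distances. For monotone coresets this constant is optimal, and so is the ratio $\rho(r)$ at each radius.

Two questions remain open. We have not determined the exact threshold for ordinary coresets when $\beta<1$, which for the Laplacian kernel lies in $[1.167,1.204]$. We also do not know whether $\rho_k+\varepsilon$ can be reached with space polynomial in $1/\varepsilon$ when $\beta<1$, even on append-only streams.
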